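# Regret of ℓ₁-Based Adaptive Prediction under Quantized Observations without Threshold Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive predictors based on the ℓ₁-norm are known to have vanishing average regret under quantized observations, provided that the unknown signal stays asymptotically away from the quantization thresholds. We remove this separation condition and determine how much feedback is needed to make the regret large. Suppose that, up to time $n$, the closed loop forgets its past within $n^\alpha$ steps and the controller has at most $n^\gamma$ choices per step. For almost every parameter, the cumulative regret of the algorithm of Zheng, Jin, Liu and Guo is then at most $n^\rho$ up to logarithmic factors, where
$$\rho=\min\Big\{\frac{1+\alpha}{2},\ \frac{2+\alpha+2\gamma}{4},\ \frac{2+2\gamma}{3}\Big\}.$$
No excitation or stationarity is required, and no predictor can guarantee a smaller exponent. The parameters at which the average regret fails to vanish form a set of Hausdorff dimension at most $d-1+\min\{\alpha,2\gamma\}$, which is also sharp. Finally, we apply the results to stable feedback and to case selection.

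**Keywords:** Adaptive prediction, Quantized observations, ℓ₁-norm optimization, Regret, Feedback, Hausdorff dimension.

## 1. Introduction

Many predictions made from quantized data are decisions: a sensor trips or does not, a patient falls in one risk grade or another, probation is granted or refused. Under the ℓ₁-loss and median-zero noise, the best decision is the quantized value of the noise-free signal. An adaptive predictor is therefore judged by how often, and by how many levels, it departs from that decision.

Zheng et al. (2025) introduced the absolute deviation based adaptive (ADA) algorithm for this problem, building on Zhang et al. (2022), Zhang and Guo (2024) and Zheng and Guo (2025). They proved that its average regret vanishes without excitation if the signal is asymptotically separated from the thresholds. This condition involves the unknown parameter and gives no rate. It is also doubtful in closed loop, since a controller can learn the parameter and steer the signal onto a threshold. This raises a question: *without separation, what resources does feedback need in order to make the regret large?*

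Related studies mostly control the data near the decision boundary by assumption. Bounds for noisy online classification involve the number of small-margin rounds (Dekel et al., 2012), or a gap or Tsybakov-type condition (Wu et al., 2023). Smoothed online learning requires anti-concentrated regressors (Rakhlin et al., 2011; Block and Simchowitz, 2022), and recent work on binary identification uses independent inputs with a bounded density (Guo et al., 2026). Averaging over the parameter instead is classical, both for noise-free classification of a fixed sequence (Haussler et al., 1994) and in universal prediction (Rissanen, 1984). To our knowledge, the present regret has not been determined for feedback data without a margin condition.

We answer the question in terms of two properties of the loop: its memory, and the number of choices available at each step. Our contributions are the following.

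- We bound the regret of the unmodified ADA algorithm for almost every parameter, with no separation or excitation condition.
- We construct controllers against which every predictor has the same regret up to logarithmic factors, again for almost every parameter.
- We find the largest possible Hausdorff dimension of the set of parameters at which the average regret does not vanish.

Section 2 gives the model and assumptions. Section 3 recalls the algorithm and states the theorems. Section 4 contains two applications, and Section 5 concludes. The proofs are in Appendix A.

## 2. Problem Formulation

### 2.1 Quantized Observation Model

Consider
$$y_{k+1}=S_k(\phi_k^{\mathrm T}\theta+\epsilon_{k+1}),\qquad S_k(u)=1+\sum_{j=1}^m \mathrm I_{[u>c_{jk}]},\qquad k\ge0. \tag{1}$$
Here $\theta\in\mathbb R^d$ is unknown, $\phi_k$ is the regressor, $\epsilon_{k+1}$ is noise, and $c_{1k}\le\dots\le c_{mk}$ are the thresholds. We call $x_k=(\phi_k,c_{1k},\dots,c_{mk})$ the *design*. Let $\mathcal F_k=\sigma(x_0,y_1,\dots,y_k,x_k)$, with $\mathcal F_k$ trivial for $k<0$.

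A *controller* specifies the conditional law of $x_k$ given $(x_0,y_1,\dots,x_{k-1},y_k)$, and this law does not depend on $\theta$. It may be nonlinear, randomized and time-varying. Exogenous signals are absorbed in its time dependence. The law of the closed loop is denoted by $\mathbb P_\theta$.

A *predictor* computes $\hat y_{k+1}$ from $\mathcal F_k$, and possibly from an independent random seed. Following Zheng et al. (2025), we compare it with the ℓ₁-optimal predictor $S_k(\phi_k^{\mathrm T}\theta)$ through
$$R_k=|S_k(\phi_k^{\mathrm T}\theta)-\hat y_{k+1}|,\qquad \mathcal R_n=\sum_{k<n}R_k .$$
For $x=(\phi,c_1,\dots,c_m)$, put
$$\zeta(x,\theta)=\min_j|\phi^{\mathrm T}\theta-c_j|,\qquad N_n(\eta)=\#\{k<n:\zeta(x_k,\theta)\le\eta\}.$$
The separation condition of that paper, which we do not assume, is
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}N_n(\eta)/n=0\quad\text{a.s.} \tag{2}$$

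**Remark 1.** Some restriction must replace (2). Take $d=m=1$ and $\phi_k=1$, draw $\theta$ from a density, and place each threshold at the posterior median, as in Horstein (1963). The optimal prediction is then conditionally a fair coin, so $\mathbb ER_k\ge1/2$ for every predictor and every $k$.

### 2.2 Notations and Assumptions

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\preceq$ is the order on symmetric matrices, and $z_+=\max\{z,0\}$. Lebesgue measure is denoted by $\operatorname{vol}$, and "almost every $\theta$" refers to it. Hausdorff dimension is denoted by $\dim_H$. We write $a_n\asymp b_n$ if $a_n=O(b_n)$ and $b_n=O(a_n)$.

**Assumption 1.** The parameter lies in the interior $\Theta$ of a known compact convex set $\mathcal K$. There are constants $D,\kappa>0$ such that $\|x_k\|\le D$ and $\|\phi_k\|+|c_{jk}|\ge\kappa$ for all $j,k$.

Set $G=D\max_{\theta\in\mathcal K}\|\theta\|$.

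**Assumption 2.** The conditional distribution function $F_{k+1}$ of $\epsilon_{k+1}$ given $\mathcal F_k$ is a known function of the observed history, and $F_{k+1}(0)=1/2$. It has a continuous density $f_{k+1}$, which lies between two positive constants $\underline f$ and $\bar f$ on $[-G-D,G+D]$.

**Assumption 3.** There is a constant $L$ such that the probabilities $p_k(j\mid u)=\mathbb P(S_k(u+\epsilon_{k+1})=j\mid\mathcal F_k)$ satisfy
$$p_k(j\mid u')\le e^{L|u-u'|}p_k(j\mid u),\qquad |u|,|u'|\le G.$$

**Remark 2.** The constant $\kappa$ and Assumption 3 are additional to the hypotheses of Zheng et al. (2025). Neither involves $\theta$. The constant $\kappa$ exists if the regressor has an intercept, or if the thresholds are fixed and nonzero. Assumption 3 holds for a fixed Gaussian or logistic noise law with arbitrary bounded thresholds. It also follows from Assumption 2 when all level probabilities are bounded away from zero. It implies that all $\mathbb P_\theta$ have the same null sets in each $\mathcal F_k$.

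**Definition 1.** Let $1\le\tau_n\le n$ be integers. The loop has *memory* $\tau_n$ if, for all large $n$, all $\theta\in\Theta$, all $k<n$ and every 1-Lipschitz function $g$,
$$\big|\mathbb E_\theta[g(x_k)\mid\mathcal F_{k-\tau_n}]-\mathbb E_\theta g(x_k)\big|\le n^{-4}\quad\text{a.s.} \tag{3}$$
It has *alphabet size* $M_n$ if there are deterministic sets $\mathcal X_k$ of designs satisfying Assumption 1, with $x_k\in\mathcal X_k$ a.s. and $\#\mathcal X_k\le M_n$ for $k<n$.

Thus $\tau_n$ is a mixing time that requires no stationarity. The sets $\mathcal X_k$ may vary arbitrarily with $k$. Every loop admits $\tau_n=n$ and $M_n=\infty$, and every deterministic open-loop design admits $\tau_n=M_n=1$.

## 3. The Main Results

### 3.1 Adaptive Algorithm

We recall the algorithm in compact form. Let $\Pi_A$ be the projection onto $\mathcal K$ in the norm $(z^{\mathrm T}Az)^{1/2}$, and let
$$h_k(u,v)=\mathbb E\big[\operatorname{sgn}(S_k(u+\epsilon_{k+1})-S_k(v))\mid\mathcal F_k\big].$$

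**Algorithm 1 (ADA; Zheng et al., 2025).** Fix $\mu>0$. Given an estimate $z$, a matrix $P$ and a gain $\beta$, put $u=\phi_k^{\mathrm T}z$ and define the update
$$P_+^{-1}=P^{-1}+\frac\beta\mu\phi_k\phi_k^{\mathrm T},\qquad 
z_+=\Pi_{P_+^{-1}}\Big\{z+\frac{\operatorname{sgn}(y_{k+1}-S_k(u))-h_k(u,u)}{\mu+\beta\phi_k^{\mathrm T}P\phi_k}\,P\phi_k\Big\}.$$

*Step 1.* Update $(\bar\theta_k,\bar P_k)$, using as gain the infimum of $f_{k+1}(s)$ over $|s|\le G+\max\{c_{mk},-c_{1k}\}$.

*Step 2.* Update $(\theta_k,P_k)$, using as gain the slope of $h_k(\cdot,\phi_k^{\mathrm T}\theta_k)$ between $\phi_k^{\mathrm T}\theta_k$ and $\phi_k^{\mathrm T}\bar\theta_k$. Use the derivative if these points coincide.

The initial estimates lie in $\mathcal K$ and the initial matrices are positive definite. The prediction is $\hat y_{k+1}=S_k(\phi_k^{\mathrm T}\theta_k)$.

Put $\tilde\theta_k=\theta-\theta_k$ and $W_k=I+\sum_{i<k}\phi_i\phi_i^{\mathrm T}$. Under Assumptions 1 and 2, Lemma 8 of Zheng et al. (2025) gives $\tilde\theta_k^{\mathrm T}P_k^{-1}\tilde\theta_k=O(\log k)$ almost surely. Since the gains are at least $\underline f$,
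$$\tilde\theta_k^{\mathrm T}W_k\tilde\theta_k=O(\log k)\quad \mathbb P_\theta\text{-a.s., for every }\theta\in\Theta. \tag{4}$$
This is the only property of the algorithm that we use. Our upper bounds therefore hold for any estimator satisfying (4).

### 3.2 The Main Theorems

We first bound the regret.

**Theorem 1.** Let Assumptions 1–3 hold, and let the loop have memory $\tau_n$ and alphabet size $M_n$. Suppose both sequences are nondecreasing, with $\tau_{2n}=O(\tau_n)$ and either $M_{2n}=O(M_n)$ or $M_n\equiv\infty$. Then, for almost every $\theta$, the ADA predictor satisfies
$$\mathcal R_n=O\Big(\min\big\{(n\tau_n)^{1/2},\ (nM_n)^{1/2}\tau_n^{1/4},\ (nM_n)^{2/3}\big\}\log^5n\Big)\quad\mathbb P_\theta\text{-a.s.} \tag{5}$$

**Remark 3.** Theorem 1 applies even when (2) fails for every parameter. Take $d=m=1$, $\mathcal K=[-1,1]$, $\phi_k=1$ and $c_{1k}=\sin\log\log(k+3)$. Each $\theta$ is a limit point of the thresholds, and the thresholds vary by $o(1)$ over $n/\log n\le k\le n$. Hence the left side of (2) equals $1$ for every $\theta$. Nevertheless, $\mathcal R_n=O(\sqrt n\log^5n)$ for almost every $\theta$.

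For $\alpha\in[0,1]$ and $\gamma\in[0,\infty]$, define
$$\rho(\alpha,\gamma)=\min\Big\{\frac{1+\alpha}{2},\ \frac{2+\alpha+2\gamma}{4},\ \frac{2+2\gamma}{3}\Big\},$$
where $\gamma=\infty$ means that the alphabet is unrestricted. The *binary Gaussian model* is (1) with $m=1$, $c_{1k}\equiv1$, $\mathcal K=[1,2]^d$ and independent standard normal noise. The next theorem shows that each term in (5) is necessary.

**Theorem 2.** For every $d\ge1$ and every $(\alpha,\gamma)$, the binary Gaussian model has a deterministic controller satisfying Assumption 1, with memory $O(n^\alpha\log^2n)$ and alphabet size $O(n^\gamma)$, such that the following holds. For every predictor and almost every $\theta$,
$$\mathcal R_n\ge n^{\rho(\alpha,\gamma)}/\log^8n\quad\text{for all large }n,\quad\mathbb P_\theta\text{-a.s.}$$
If $\gamma=0$, the controller only chooses at each step between $\phi_k=0$ and one predetermined regressor.

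**Remark 4.** The predictor in Theorem 2 may know the controller, whereas ADA uses neither $\alpha$ nor $\gamma$. There are three regimes. Only memory matters when $\alpha\le2\gamma$. Only the alphabet matters when $\alpha\ge2(1+\gamma)/3$. In between, both matter. The exponent equals $1$ exactly when $\alpha=1$ and $\gamma\ge1/2$. So, to defeat ADA on a set of positive measure, a controller needs both nearly linear memory and about $\sqrt n$ choices per step.

The null set in Theorem 1 depends on the controller. To measure how many parameters can be bad, define the *exceptional set* of a predictor by
$$\mathcal E=\{\theta\in\Theta:\ \mathbb P_\theta(\mathcal R_n/n\to0)<1\}.$$

**Theorem 3.** Let $\sigma=\min\{\alpha,2\gamma\}$.

(i) If Assumptions 1–3 hold, $\tau_n\le n^{\alpha+o(1)}$ and $M_n\le n^{\gamma+o(1)}$, then the ADA predictor has $\dim_H\mathcal E\le d-1+\sigma$.

(ii) The binary Gaussian model has a controller satisfying these conditions for which every predictor has $\dim_H\mathcal E\ge d-1+\sigma$.

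**Remark 5.** An error requires $\theta$ to lie in a thin slab around a hyperplane $\{z:\phi_k^{\mathrm T}z=c_{jk}\}$. One cannot simply add the volumes of these slabs, because under feedback their positions and widths depend on $\theta$. We show that on parameter cubes of side about $\tau_n^{-1/2}$, both can be replaced by quantities that do not depend on $\theta$. For the widths, this uses a deterministic substitute for $W_k$ built from clipped regressors (Lemma 4). Clipping is needed because rare blocks of data may dominate $\mathbb E_\theta W_k$.

## 4. Application to Stable Feedback and Case Selection Problems

Consider first a controller with fading memory. An example is an exponentially stable linear filter, driven by the quantized outputs and bounded reference signals, followed by a Lipschitz nonlinearity.

**Corollary 1.** Let Assumptions 1–3 hold with deterministic $F_k$, and let $x_k=\pi_k(y_1,\dots,y_k)$. Suppose there are $C_0>0$ and $\varrho\in(0,1)$ such that $\|\pi_k(y)-\pi_k(y')\|\le C_0\varrho^r$ whenever $y$ and $y'$ agree in their last $r$ entries. Then the ADA predictor has $\mathcal R_n=O(\sqrt n\log^6n)$ a.s. for almost every $\theta$, and $\dim_H\mathcal E\le d-1$.

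No small-gain condition is needed, since $C_0$ is arbitrary. The proof is in Appendix A.4.

The second application concerns judicial prediction. Cases that reach a court are selected, and the selection may favour cases near the decision standard (Priest and Klein, 1984). As a simple model, fix an arbitrary bounded stream of cases and a nonzero threshold. A gatekeeper with unlimited memory of earlier verdicts accepts or declines each case. A declined case is recorded as $\phi_k=0$. Theorems 1–3 with $\tau_n=n$ and $M_n=2$ give the following.

**Corollary 2.** Under Assumptions 1–3, for every stream and gatekeeper, the ADA predictor has $\mathcal R_n=O(n^{2/3}\log^5n)$ a.s. for almost every $\theta$, and $\dim_H\mathcal E\le d-1$. For some stream and gatekeeper in the binary Gaussian model, every predictor eventually has $\mathcal R_n\ge n^{2/3}/\log^8n$ a.s., for almost every $\theta$.

Thus one binary decision per step raises the optimal exponent from $1/2$ to $2/3$. No fixed number of choices per step raises it further.

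## 5. Conclusion

We have replaced threshold separation by two properties of the feedback loop, and have found both the optimal regret exponent and the largest dimension of the exceptional set. The ADA algorithm attains both without modification. The logarithmic factors are not optimized. Regressors that contain unquantized past outputs are outside our formulation and remain to be studied.

## References

Block, A. and Simchowitz, M. (2022). Efficient and near-optimal smoothed online learning for generalized linear functions. arXiv:2205.13056.

Dekel, O., Gentile, C., and Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *J. Mach. Learn. Res.*, 13, 2655–2697.

Falconer, K. (2003). *Fractal Geometry*, 2nd ed. Wiley.

Guo, J., Wang, Y., Xue, W., Zhao, Y., and Zhang, J.-F. (2026). Binary identification of FIR systems under nonstationary noise with unknown distributions. arXiv:2612.39257.

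Haussler, D., Kearns, M., and Schapire, R.E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Mach. Learn.*, 14, 83–113.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.

Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 9, 136–143.

Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10, 154–166.

Priest, G.L. and Klein, B. (1984). The selection of disputes for litigation. *J. Legal Stud.*, 13, 1–55.

Rakhlin, A., Sridharan, K., and Tewari, A. (2011). Online learning: stochastic and constrained adversaries. arXiv:1104.5070.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 30, 629–636.

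Wu, C., Grama, A., and Szpankowski, W. (2023). Robust online classification: from estimation to denoising. arXiv:2309.01698.

Zhang, L. and Guo, L. (2024). Adaptive identification with guaranteed performance under saturated observation and nonpersistent excitation. *IEEE Trans. Autom. Control*, 69, 1584–1599.

Zhang, L., Zhao, Y., and Guo, L. (2022). Identification and adaptation with binary-valued observations under non-persistent excitation condition. *Automatica*, 138, 110158.

Zhang, Z., Ji, X., and Zhou, Y. (2021). Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057.

Zheng, X. and Guo, L. (2025). L₁-based adaptive identification with saturated observations. *IEEE Trans. Autom. Control*, 70, 5836–5847.

Zheng, X., Jin, Y., Liu, Y., and Guo, L. (2025). ℓ₁-based adaptive identification under quantized observations with applications. arXiv:2510.18738.

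## Appendix A. Proofs of the Theorems

Below, $C$ and $c$ are positive deterministic constants that may change from line to line. They do not depend on the horizon or on $\theta$.

### A.1 Lemmas for the Upper Bounds

In A.1 and A.2, $n$ is a large power of two, and
$$\ell=\log n,\qquad \tau=\tau_n,\qquad M=M_n,\qquad a=\frac1{\ell\sqrt\tau}.$$
Series over $n$ run over powers of two, so $\sum_n\ell^{-2}<\infty$.

Tile $\mathbb R^d$ by half-open axis-parallel cubes of side $a$, and call those meeting $\Theta$ *cells*. In each cell $Q$, fix $\theta_Q\in Q\cap\Theta$ and write $\mathbb P_Q,\mathbb E_Q$ for $\mathbb P_{\theta_Q},\mathbb E_{\theta_Q}$. Fix an axis-parallel cube $Q_0$ containing the $\sqrt d$-neighbourhood of $\mathcal K$. It contains all cells.

The first lemma is the margin decomposition of Zheng et al. (2025), with the rate retained.

**Lemma 1.** For every $\theta\in\Theta$, almost surely and uniformly in $\eta>0$,
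$$\mathcal R_n\le mN_n(\eta)+O(\eta^{-2}\ell^2).$$

*Proof.* If $R_k>0$, a threshold lies between $\phi_k^{\mathrm T}\theta$ and $\phi_k^{\mathrm T}\theta_k$. Hence
$$R_k\le m\,\mathrm I_{[\zeta(x_k,\theta)\le|\phi_k^{\mathrm T}\tilde\theta_k|]}\le m\,\mathrm I_{[\zeta(x_k,\theta)\le\eta]}+m\eta^{-2}(\phi_k^{\mathrm T}\tilde\theta_k)^2. \tag{6}$$
We have $\phi_k^{\mathrm T}W_k^{-1}\phi_k\le D^2$ and $\det W_{k+1}=(1+\phi_k^{\mathrm T}W_k^{-1}\phi_k)\det W_k$. As in Lai and Wei (1982), this gives $\sum_{k<n}\phi_k^{\mathrm T}W_k^{-1}\phi_k\le C\ell$. The Cauchy–Schwarz inequality and (4) now give $\sum_{k<n}(\phi_k^{\mathrm T}\tilde\theta_k)^2=O(\ell^2)$. ∎

**Lemma 2.** Let $Q'\subseteq Q_0$ be an axis-parallel cube of side $b$, and let $x$ satisfy Assumption 1. Then, for all $s>0$,
$$\operatorname{vol}\{\theta\in Q':\zeta(x,\theta)\le s\}\le Csb^{d-1}.$$

*Proof.* Since $b$ is bounded, the claim is trivial for $s\ge\kappa/2$. Let $s<\kappa/2$ and suppose the set is nonempty. Then $|c_j|\le C\|\phi\|+\kappa/2$ for some $j$, so Assumption 1 gives $\|\phi\|\ge c$. Some coordinate of $\phi$ therefore has modulus at least $c/\sqrt d$. Each line in that coordinate direction meets the set in total length at most $Cs$. Apply Fubini's theorem. ∎

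The next lemma shows that the law of a single design changes little within a cell.

**Lemma 3.** Let $\theta,\theta'\in\Theta$ lie in the same cell, and let $g$ be $n^2$-Lipschitz with values in $[0,1]$. Then, for $k<n$,
$$\mathbb E_\theta g(x_k)\le3\,\mathbb E_{\theta'}g(x_k)+5n^{-2}.$$

*Proof.* The controller does not depend on the parameter. So, given $\mathcal F_{k-\tau}$, the log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_{\theta'}$ on $\mathcal F_k$ is
$$\Lambda=\sum_{i=(k-\tau)_+}^{k-1}\lambda_i,\qquad \lambda_i=\log\frac{p_i(y_{i+1}\mid\phi_i^{\mathrm T}\theta)}{p_i(y_{i+1}\mid\phi_i^{\mathrm T}\theta')}.$$
By Assumption 3, $|\lambda_i|\le b:=LDa\sqrt d\le1$ and $\mathbb E_\theta[e^{-\lambda_i}\mid\mathcal F_i]=1$. Since $e^{-z}-1+z\le z^2$ for $|z|\le1$, it follows that $\mathbb E_\theta[\lambda_i\mid\mathcal F_i]\le b^2$.

Now $\tau b^2\le C\ell^{-2}$, so the Azuma–Hoeffding inequality gives
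$$\mathbb P_\theta(\Lambda>1\mid\mathcal F_{k-\tau})\le e^{-c\ell^2}\le n^{-2}.$$
Changing measure on $\{\Lambda\le1\}$, we obtain
$$\mathbb E_\theta[g(x_k)\mid\mathcal F_{k-\tau}]\le e\,\mathbb E_{\theta'}[g(x_k)\mid\mathcal F_{k-\tau}]+n^{-2}.$$
By (3), each conditional expectation is within $n^{-2}$ of the corresponding unconditional one. The two laws have the same null sets in $\mathcal F_k$, and $2+e<5$, so the claim follows. ∎

For a cell $Q$, define deterministic matrices by $\Gamma_0=I$ and
$$w_k(x)=(\phi^{\mathrm T}\Gamma_k^{-1}\phi)^{1/2},\qquad \psi_k(x)=\min\Big\{1,\frac a{w_k(x)}\Big\}\phi,$$
$$\Gamma_{k+1}=\Gamma_k+\mathbb E_Q\big[\psi_k(x_k)\psi_k(x_k)^{\mathrm T}\big],$$
with $\psi_k(x)=0$ if $\phi=0$. A similar clipping is used for independent contexts by Zhang et al. (2021).

**Lemma 4.** For every cell $Q$:

(i) $\sum_{k<n}\mathbb E_Q\min\{w_k(x_k)^2,a^2\}\le C\ell$.

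(ii) For every $\theta\in Q\cap\Theta$, $\ \mathbb P_\theta(\Gamma_k\preceq9W_k\text{ for all }k<n)\ge1-1/n$.

*Proof.* (i) The $k$th summand equals $s_k=\operatorname{tr}(\Gamma_k^{-1}(\Gamma_{k+1}-\Gamma_k))$ and is at most $1$. Also $\det\Gamma_{k+1}\ge(1+s_k)\det\Gamma_k$. Therefore
$$\sum_{k<n}s_k\le2\log\det\Gamma_n\le2d\log(1+nD^2).$$

(ii) Fix $k<n$ and a vector $v$ with $v^{\mathrm T}\Gamma_kv=1$, so that $\|v\|\le1$. For $i<k$, let $g_i(x)=(v^{\mathrm T}\psi_i(x))^2$.

The vector $\Gamma_i^{-1/2}\psi_i(x)$ is the Euclidean projection of $\Gamma_i^{-1/2}\phi$ onto the ball of radius $a$. Moreover $\|\Gamma_i^{1/2}v\|\le1$ and $\Gamma_i\succeq I$. Thus $v^{\mathrm T}\psi_i$ is 1-Lipschitz and bounded by $a$. Hence $g_i$ is 2-Lipschitz with values in $[0,a^2]$. Lemma 3 and (3) give
$$\mathbb E_\theta[g_i(x_i)\mid\mathcal F_{i-\tau}]\ge q_i:=\tfrac13\mathbb E_Qg_i(x_i)-2n^{-2}.$$
By the definition of $\Gamma_k$,
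$$\sum_{i<k}q_i\ge\tfrac13(1-\|v\|^2)-\tfrac2n.$$

Split the indices $i<k$ into residue classes modulo $\tau$, as in Hoeffding (1963). Since $e^{-z}\le1-z/2$ on $[0,1]$, successive conditioning along a class $\mathcal I$ yields
$$\mathbb E_\theta\exp\Big(-a^{-2}\sum_{i\in\mathcal I}g_i(x_i)\Big)\le\exp\Big(-\frac{1}{2a^2}\sum_{i\in\mathcal I}q_i\Big).$$
Apply Hölder's inequality with $\tau$ equal exponents. Since $1/(\tau a^2)=\ell^2$,
$$\mathbb E_\theta\exp\Big(-\ell^2\sum_{i<k}g_i(x_i)\Big)\le\exp\Big(-\frac{\ell^2}2\sum_{i<k}q_i\Big).$$
By Markov's inequality, outside an event of probability at most $e^{-\ell^2/30}$,
$$v^{\mathrm T}W_kv\ge\|v\|^2+\sum_{i<k}g_i(x_i)\ge\frac16-\frac1{30}-\frac1n\ge\frac18 .$$

The set $\{v:v^{\mathrm T}\Gamma_kv=1\}$ lies in the unit ball, so it has an $n^{-2}$-net of at most $(3n^2)^d$ points. A union bound over these nets and over $k<n$ costs at most $n(3n^2)^de^{-\ell^2/30}\le1/n$. Since $\|W_k\|\le1+nD^2$, the bound $1/8$ on each net gives the bound $1/9$ on the whole set. ∎

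### A.2 Proofs of Theorems 1 and 3(i)

**Proof of Theorem 1.**

*Step 1: removing the dependence of the data on $\theta$.* Fix $\theta\in\Theta$, and let $Q$ be its cell at horizon $n$. By (4), Lemma 4(ii) and the Borel–Cantelli lemma, almost surely for all large $n$,
$$\max_{k<n}\tilde\theta_k^{\mathrm T}\Gamma_k\tilde\theta_k\le\ell^2.$$
Then $|\phi_k^{\mathrm T}\tilde\theta_k|\le\ell w_k(x_k)$ for $k<n$, and (6) gives
$$\mathcal R_n\le mY_n,\qquad Y_n=\#\{k<n:\zeta(x_k,\theta)\le\ell w_k(x_k)\}.$$
The function $g(x)=\big(1-n(\zeta(x,\theta)-\ell w_k(x))_+\big)_+$ has Lipschitz constant at most $Cn\ell\le n^2$. Lemma 3 therefore gives
$$\mathbb E_\theta Y_n\le3B_n(\theta)+1,\qquad B_n(\theta)=\sum_{k<n}\mathbb P_Q\big(\zeta(x_k,\theta)\le\ell w_k(x_k)+1/n\big). \tag{7}$$
The last formula defines a Borel function on the union of the cells. Within a cell, neither $\mathbb P_Q$ nor $w_k$ depends on $\theta$.

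*Step 2: integration over one cell.* Fix $x$ with $w_k(x)\le a$. By Lemma 2, the set
$$\{\theta\in Q:\zeta(x,\theta)\le\ell w_k(x)+1/n\}$$
occupies a fraction at most $C(\ell w_k(x)+1/n)/a$ of $Q$. It is empty unless $\zeta(x,\theta_Q)\le3\ell a$, because $1/n\le\ell a$ and $D\sqrt d\le\ell$. Put
$$Z_Q=\sum_{k<n}\mathbb P_Q\big(\zeta(x_k,\theta_Q)\le3\ell a\big).$$
Fubini's theorem, the Cauchy–Schwarz inequality and Lemma 4(i) give
$$
\begin{aligned}
a^{-d}\int_QB_n
&\le\sum_{k<n}\mathbb P_Q(w_k(x_k)>a)+\frac Ca
+\frac{C\ell}a\sum_{k<n}\mathbb E_Q\big[\min\{w_k(x_k),a\}\,\mathrm I_{[\zeta(x_k,\theta_Q)\le3\ell a]}\big]\\
&\le C\ell a^{-2}+C\ell^{3/2}a^{-1}Z_Q^{1/2}.
\end{aligned}\tag{8}
$$

*Step 3: summation over cells.* Always $Z_Q\le n$. If $M<\infty$, define
$$V_n(\theta,s)=\sum_{k<n}\sum_{x\in\mathcal X_k}\mathrm I_{[\zeta(x,\theta)\le s]}.$$
Lemma 2 gives
$$\int_{Q_0}V_n(\theta,s)\,d\theta\le CnMs. \tag{9}$$
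For every $\theta\in Q$ we have $Z_Q\le V_n(\theta_Q,3\ell a)\le V_n(\theta,4\ell a)$. Since $\ell a=\tau^{-1/2}$, it follows that
$$\sum_Qa^dZ_Q\le Cn\min\{1,M\tau^{-1/2}\}.$$
Multiply (8) by $a^d$, sum over cells and apply the Cauchy–Schwarz inequality. This yields
$$\int_\Theta B_n\le C\ell^3(\tau+U_n),\qquad U_n=\min\{(n\tau)^{1/2},(nM)^{1/2}\tau^{1/4}\}.$$
Hence $\sum_nB_n(\theta)/(\ell^5(\tau+U_n))<\infty$ for almost every $\theta$. For such $\theta$, (7) shows that $\sum_nY_n/(\ell^5(\tau+U_n))$ has finite expectation. Therefore
$$\mathcal R_n=O(\ell^5(\tau+U_n))\quad\text{a.s.} \tag{10}$$

*Step 4: the third term.* Suppose $M<\infty$ and take $\eta=(nM)^{-1/3}$. By (9), the series $\sum_nV_n(\theta,\eta)/(\ell^2(nM)^{2/3})$ converges for almost every $\theta$. Since $N_n(\eta)\le V_n(\theta,\eta)$, Lemma 1 gives, for these $\theta$,
$$\mathcal R_n=O(\ell^2(nM)^{2/3})\quad\text{a.s.} \tag{11}$$

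If $\tau\le(nM)^{2/3}$, then $\tau\le U_n$, and (10) and (11) together give (5). When $M=\infty$, (10) alone suffices. If $\tau>(nM)^{2/3}$, the third term in (5) is the smallest, and (11) suffices.

This proves (5) along powers of two. Monotonicity of $\mathcal R_n$ and the growth conditions on $\tau_n$ and $M_n$ extend it to all $n$. ∎

**Proof of Theorem 3(i).** We may assume $\sigma<1$. Take $\eta=\ell^2n^{-1/2}$, so that Lemma 1 gives $\mathcal R_n\le mN_n(\eta)+O(n\ell^{-2})$.

If $\sigma=2\gamma$, put $V_n^*=V_n$ and $\chi_n=M$. Otherwise $\sigma=\alpha<1$, and we put
$$V_n^*(\theta,s)=\sum_{k<n}\mathbb P_Q(\zeta(x_k,\theta)\le s)\quad(\theta\in Q),\qquad \chi_n=1/a,$$
with $V_n^*=0$ outside the cells. In both cases $\chi_n\le\eta^{-\sigma-o(1)}$, and
$$\mathbb E_\theta N_n(\eta)\le3V_n^*(\theta,2\eta)+1,\qquad \int_{Q_0}V_n^*(\theta,s)\,d\theta\le Cn\chi_ns. \tag{12}$$
In the first case, (12) follows from (9). In the second, it follows from Lemma 2 and from Lemma 3 with $g=(1-n(\zeta(\cdot,\theta)-\eta)_+)_+$.

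Let $E_n=\{\theta\in\Theta:V_n^*(\theta,2\eta)>n\ell^{-2}\}$. If $\theta$ lies in only finitely many $E_n$, then $\sum_n\mathbb E_\theta N_n(\eta)/n<\infty$. Thus $\mathcal R_n/n\to0$ a.s. along powers of two, and hence along all integers. Consequently $\mathcal E\subseteq\limsup_nE_n$.

Cover $\Theta$ by disjoint cubes of a common side in $[\eta/2,\eta]$. In the second case, obtain them by subdividing the cells, which is possible because $\eta\le a$ for large $n$. If one of these cubes meets $E_n$, then $V_n^*(\cdot,C\eta)>n\ell^{-2}$ throughout that cube. By (12), at most $C\ell^2\chi_n\eta^{1-d}$ cubes meet $E_n$.

For $s>d-1+\sigma$, the series $\sum_n\ell^2\chi_n\eta^{1-d+s}$ converges. Hence $\limsup_nE_n$ has zero $s$-dimensional Hausdorff measure. ∎

### A.3 Proofs of Theorems 2 and 3(ii)

We work in the binary Gaussian model, with deterministic controllers of the form $\phi_k=(u_k,0,\dots,0)^{\mathrm T}$, $0\le u_k\le2$. Only the first coordinate $\vartheta\in[1,2]$ of $\theta$ matters.

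To *probe* a point $z\ge1/2$ means to apply $u_k=1/z$. The optimal prediction is then $1$ if $\vartheta\le z$, and $2$ otherwise.

Given $s$ outputs obtained with $u_k=1$, let $\hat\vartheta_s$ be the point $v\in[1,2]$ for which $\Phi(v-1)$ is closest to the frequency of the output $2$. Here $\Phi$ is the standard normal distribution function. Hoeffding's inequality gives
$$\mathbb P_\vartheta(|\hat\vartheta_s-\vartheta|\ge t)\le2e^{-cst^2}. \tag{13}$$

For one output, the $\chi^2$-divergence between $\vartheta$ and $\vartheta'$ is at most $Cu_k^2(\vartheta-\vartheta')^2$. So the squared likelihood ratio at time $n$, multiplied by $\exp(-C(\vartheta-\vartheta')^2\sum_{k<n}u_k^2)$, is a $\mathbb P_{\vartheta'}$-supermartingale. If a controller never uses more than $H$ nonzero inputs before time $n$, then on $\mathcal F_n$
$$\mathbb E_{\vartheta'}\big[(d\mathbb P_\vartheta/d\mathbb P_{\vartheta'})^2\big]\le\exp\big(CH(\vartheta-\vartheta')^2\big). \tag{14}$$

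**Lemma 5.** Let $\vartheta$ be uniform on $[1,2]$, and let $\hat\vartheta$ be a function of $y_1,\dots,y_n$ and an independent seed. For every integer $H\ge1$ and every $\varepsilon>0$,
$$\mathbb P\big(|\hat\vartheta-\vartheta|\le\varepsilon,\ \#\{k<n:u_k\ne0\}\le H\big)\le C(\varepsilon\sqrt H)^{1/2}.$$

*Proof.* Modify the controller so that it applies zero after its $H$th nonzero input. The outputs are unchanged on the event in question. It therefore suffices to bound $\mathbb P(|\hat\vartheta-\vartheta|\le\varepsilon)$ for the modified controller.

Divide $[1,2]$ into $\lceil\sqrt H\rceil$ equal intervals, and fix a point $\vartheta'$ in one of them. For $\vartheta$ in that interval, (14) and the Cauchy–Schwarz inequality give
$$\mathbb P_\vartheta(|\hat\vartheta-\vartheta|\le\varepsilon)\le C\,\mathbb P_{\vartheta'}(|\hat\vartheta-\vartheta|\le\varepsilon)^{1/2}.$$
By Fubini's theorem, the probability on the right has average at most $2\varepsilon\lceil\sqrt H\rceil$ over the interval. Jensen's inequality completes the proof. ∎

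**Proof of Theorem 2.** If $2\gamma>\alpha$, decrease $\gamma$ to $\alpha/2$. If instead $\alpha>2(1+\gamma)/3$, decrease $\alpha$ to $2(1+\gamma)/3$. Neither change affects $\rho$. We may therefore assume
$$2\gamma\le\alpha\le\frac{2(1+\gamma)}3,\qquad \rho=\frac{2+\alpha+2\gamma}4 .$$

*Step 1: the controller.* It runs in stages $j=1,2,\dots$. In stage $j$, put
$$A=2^{\lfloor j\alpha/2\rfloor+3},\qquad M=2^{\lfloor j\gamma\rfloor},\qquad K=\big\lceil2^{j(1+\gamma-3\alpha/2)}\big\rceil,\qquad \delta=\frac1{KA^3}.$$
Divide $[1,2]$ into $A$ equal pieces. Group these into $A/M$ intervals $J$, each made of $M$ consecutive pieces. For each pair $(J,r)$ with $r\in\{0,\dots,K-1\}$, the stage contains one block of length $(j^2+6)A^2$. A block has two parts.

- *Test.* Apply $u_k=1$ for up to $j^2A^2$ steps. After the $s$th step, compute $\hat\vartheta_s$ from the outputs of this block alone. If $\operatorname{dist}(\hat\vartheta_s,J)>j/\sqrt s$, abort and apply zero for the rest of the block.
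- *Sweep.* If the test is not aborted, let $z$ be the midpoint of a piece of $J$ that is nearest to the final estimate. Probe, in increasing order, the $6A^2$ points of
$$(1+r\delta+K\delta\mathbb Z)\cap[z-3/A,\ z+3/A).$$

All probed points exceed $1/2$. Stage $j$ ends at a deterministic time $n_j\asymp j^22^j$.

At any given time, the input is either zero or one of at most $M$ predetermined values. This gives the stated alphabet size, and also the last assertion of the theorem. The inputs in a block are independent of the history before that block. So (3) holds with zero error once $\tau_n$ is at least the longest block length so far, which is $O(n^\alpha\log^2n)$.

*Step 2: many probes near $\vartheta$, and few nonzero inputs overall.* By (13), the probability that some estimate in stage $j$ violates $|\hat\vartheta_s-\vartheta|\le j/\sqrt s$ is at most $2n_je^{-cj^2}$. This is summable. So, almost surely, there is no violation in any sufficiently late stage. Consider such a stage.

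If $\vartheta\in J$, no test for $J$ is aborted. The final estimate is within $1/A$ of $\vartheta$, so $|z-\vartheta|\le5/(2A)$. Letting $r$ vary, we conclude that
$$\text{every point of }1+\delta\mathbb Z\text{ within }1/(4A)\text{ of }\vartheta\text{ is probed.} \tag{15}$$

If $\operatorname{dist}(\vartheta,J)=\Delta>2/A$, the test is aborted within $4j^2/\Delta^2+1$ steps. For each $q\ge3$, at most two intervals are separated from the interval containing $\vartheta$ by exactly $q$ others, and these have $\Delta\ge q/A$. At most seven intervals remain. The number of nonzero inputs in the stage is thus at most
$$K\Big(7(j^2+6)A^2+\sum_{q\ge3}\frac{8j^2A^2}{q^2}+A\Big)\le Cj^2KA^2 .$$
The quantity $KA^2\asymp2^{j(1+\gamma-\alpha/2)}$ grows geometrically. Hence, almost surely for all large $j$, there are at most $H=j^3KA^2$ nonzero inputs before time $n_j$.

*Step 3: small regret would give too accurate an estimate.* Given any predictor, let $\hat\vartheta^{(j)}$ be the largest minimizer over $v\in[1,2]$ of the left-continuous step function
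$$\mathcal L(v)=\sum_{k<n_j}|S_k(u_kv)-\hat y_{k+1}|.$$
Draw $\vartheta$ uniformly and put $\varepsilon=j^{-4}H^{-1/2}$. The bound in Lemma 5 is then $Cj^{-2}$. By the Borel–Cantelli lemma and Step 2, almost surely $|\hat\vartheta^{(j)}-\vartheta|>\varepsilon$ for all large $j$.

Since $\varepsilon\le1/(4A)$ for $j\ge2$, (15) shows that at least $\varepsilon/\delta-1$ probed points lie strictly between $\vartheta$ and $\hat\vartheta^{(j)}$. Each contributes at least $1$ to $\mathcal L(\vartheta)+\mathcal L(\hat\vartheta^{(j)})$. This sum is at most $2\mathcal L(\vartheta)=2\mathcal R_{n_j}$. Therefore
$$2\mathcal R_{n_j}\ge j^{-11/2}A^2K^{1/2}-1\ge c\,j^{-11/2}2^{j\rho}.$$
Finally, $n_j\asymp j^22^j$, $n_{j+1}=O(n_j)$ and $\rho\le1$. Thus $\mathcal R_n\ge cn^\rho/\log^{15/2}n$ for all large $n$. By Fubini's theorem, this holds $\mathbb P_\theta$-a.s. for almost every $\theta$. ∎

**Proof of Theorem 3(ii).** Choose $\sigma_j\in(0,1)$ with $\sigma_j\to\sigma$. For integers $n_j$ to be specified, put $\delta_0=1/2$ and
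$$a_j=n_j^{-\sigma_j/2},\qquad \delta_j=\frac{1}{\sqrt{n_j}\log n_j},\qquad T_j=\lceil a_j^{-2}\log^2n_j\rceil .$$
Choose $n_j$ inductively so large that $n_j>2n_{j-1}$, $\log n_j\ge1/\delta_{j-1}$, and each of $T_j/n_j$, $\delta_j/a_j$ and $a_j/\delta_{j-1}$ is at most $1/(10j)$.

*Step 1: the controller.* Fill the time interval $[n_j,2n_j)$ with as many blocks of length $2T_j$ as fit. In each block, apply $u_k=1$ for $T_j$ steps. Then probe, $T_j$ times, the point of $1+a_j\mathbb Z$ nearest to that block's estimate. At all other times apply zero. The memory is at most $n^{\sigma+o(1)}$ and the alphabet size is at most $n^{\sigma/2+o(1)}$, as required.

*Step 2: a measure on a Cantor set.* We use a standard construction (Falconer, 2003, Chapter 4). The level-0 interval is $[1,2]$. The level-$j$ intervals are those $[z-\delta_j,z+\delta_j]$, $z\in1+a_j\mathbb Z$, that lie in a level-$(j-1)$ interval. Each level-$(j-1)$ interval has at least $\delta_{j-1}/a_j$ children. Let $\nu$ be the probability measure that divides the mass of each interval equally among its children.

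The largest level-$j$ mass $\nu_j$ satisfies
$$\nu_j\le\nu_{j-1}a_j/\delta_{j-1}\le a_j\log n_j.$$
In particular $\nu_j\le\nu_{j-1}/10$, so $\nu$ has no atoms. Fix $s\in[0,\sigma)$, or $s=0$ if $\sigma=0$. Then $\nu_j\le\delta_j^s$ for large $j$. An interval of length $t\in[\delta_j,\delta_{j-1}]$ therefore has mass at most
$$(t/a_j+2)\nu_j\le t\,\delta_{j-1}^{s-1}+2\delta_j^s\le3t^s .$$
Let $\bar\nu$ be the product of $\nu$ with Lebesgue measure on $[1,2]^{d-1}$. It gives mass at most $Ct^{d-1+s}$ to sets of diameter $t$. By the mass distribution principle, every Borel set of positive $\bar\nu$-measure has dimension at least $d-1+\sigma$.

*Step 3: the predictor cannot tell the two sides apart.* Fix a level-$j$ interval with centre $z$. Let $X_1$ and $X_2$ be the sums of $|1-\hat y_{k+1}|$ and of $|2-\hat y_{k+1}|$, respectively, over the probes of $z$ before time $2n_j$. Then $\mathcal R_{2n_j}\ge X_1$ if $\vartheta\le z$, and $\mathcal R_{2n_j}\ge X_2$ if $\vartheta>z$.

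Under $\mathbb P_z$, (13) shows that all blocks in $[n_j,2n_j)$ select $z$ with probability $1-o(1)$. In that case $X_1+X_2\ge n_j/2-T_j\ge n_j/3$. Hence
$$\mathbb P_z(X_1\ge n_j/6)+\mathbb P_z(X_2\ge n_j/6)\ge1-o(1).$$
By (14) with $H=2n_j$, the total variation distance between $\mathbb P_\vartheta$ and $\mathbb P_z$ on $\mathcal F_{2n_j}$ is $o(1)$ for $|\vartheta-z|\le\delta_j$. Each half of the interval carries a share $1/2+o(1)$ of its $\nu$-mass, because $a_{j+1}/\delta_j\to0$. All these estimates are uniform in $z$.

Drawing $\theta$ from $\bar\nu$, we obtain $\mathbb P(\mathcal R_{2n_j}\ge n_j/6)\ge1/2-o(1)$. By the reverse Fatou lemma, $\limsup_n\mathcal R_n/n\ge1/12$ with probability at least $1/2$. Thus $\bar\nu(\mathcal E)\ge1/2$, and Step 2 completes the proof. ∎

### A.4 Proof of Corollary 1

By Theorems 1 and 3(i), it suffices to show that the loop has memory $O(\log^2n)$.

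Assumption 2 gives $p_k(1\mid-G)=F_{k+1}(c_{1k}+G)\ge2G\underline f$. By Assumption 3, the output $1$ always has conditional probability at least $p_0=2G\underline fe^{-2LG}$.

Run two copies of the loop with the same $\theta$ from any two histories of equal length, and couple their outputs maximally at each step. By Assumption 2, the total variation distance between the two output laws is at most $C\|x_k-x_k'\|$. So, if the last $q$ outputs agree, the next ones differ with probability at most $\min\{1-p_0,C\varrho^q\}$. Consequently, from any pair of histories and for any $r$, the next $r$ outputs all agree with probability at least
$$p_1=\prod_{q\ge0}\max\{p_0,1-C\varrho^q\}>0 .$$

Among $r$ consecutive stretches of length $r$, at least one has full agreement, except with probability at most $(1-p_1)^r$. After the first such stretch, the probability of any later disagreement is at most $\sum_{q\ge r}C\varrho^q$. Hence, after $r^2$ steps,
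$$\mathbb E\|x_k-x_k'\|\le C\big((1-p_1)^r+\varrho^r\big).$$
This is at most $n^{-4}$ for $r=\lceil C'\log n\rceil$ with $C'$ large. For 1-Lipschitz $g$, it bounds the oscillation of $\mathbb E_\theta[g(x_k)\mid\mathcal F_{k-r^2}]$ over all histories. Thus (3) holds with $\tau_n=\min\{n,r^2\}$. ∎
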